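# Superpolynomial Lower Bounds for All Kernels on Time-Warped Templates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether any kernel can stand in for the Dynamic Time Warping (DTW) distance, and show that in the worst case none can do so at polynomial cost. We build binary classification tasks on univariate series of length $n$ with values in a fixed finite set. Each series is within DTW distance $\varepsilon n$ of the template of its class and at distance at least $\eta n$ from the other template, where $\eta>0$ is an absolute constant and $\varepsilon>0$ is an arbitrarily small one. For large $n$, every normalized positive definite kernel chosen independently of the task has margin at most $\exp(-n^{c/\log\log n})$ on almost all of these tasks. Every kernel machine with such a kernel, or with a fixed indefinite one, needs $\exp(n^{c/\log\log n})$ examples to improve on the trivial average squared loss by a constant. The bounds extend to Sakoe–Chiba bands, with the width of the band in place of $n$. We also show that no normalized positive definite kernel can score all close pairs above all distant pairs by more than an exponentially small amount. Global Alignment kernels attain this rate up to the constant in the exponent.

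## 1. Introduction

Kernel methods reduce learning on structured objects to the choice of a positive definite (p.d.) similarity. For time series, the similarity that one would like to reproduce is usually that of Dynamic Time Warping (Sakoe & Chiba, 1978). The DTW distance does not define a p.d. kernel, and a long line of work has looked for a substitute.

Some authors keep DTW and repair or re-embed its Gram matrices (Bahlmann et al., 2002; Hayashi et al., 2005; Gudmundsson et al., 2008). Others change its definition. Cuturi et al. (2007) sum over all alignments to obtain the Global Alignment (GA) kernel, and report that its Gram matrices are diagonally dominant. Cuturi (2011) proposes a banded version and argues that diagonal dominance can be tuned away. Later proposals include recursive edit kernels (Marteau & Gibet, 2015), random warping series (Wu et al., 2018) and signature kernels (Király & Oberhauser, 2019).

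These works leave open whether a good substitute exists at all. We test the question on the simplest problem that DTW solves. Each of two classes consists of warped copies of one template, and every example is far closer to its own template than to the other. If closeness is Euclidean, the linear kernel solves all such problems with a constant margin. If closeness is measured by DTW, we prove that no kernel does so with a margin, a feature dimension or a sample size that is polynomial, or even quasi-polynomial, in the length. The sample size bound for general kernel machines concerns the squared loss. The reason is that two templates can compute any parity function on $n^{c/\log\log n}$ bits, with a gap between the two distances that is linear in $n$.

Earlier obstructions are of a different kind. Distortion bounds for the edit distance (Khot & Naor, 2006; OpenAI, 2026) concern embeddings that preserve distances, which a classifier does not need. The one-way communication bounds of Braverman et al. (2019) do not give superpolynomial bounds on margins. Two families of constructions are closer to ours. Abboud & Rubinstein (2018) and Chen et al. (2019) encode interactive proofs as common subsequence problems over growing alphabets. Wang (2026) encodes Boolean formulas in DTW over three letters, with a guaranteed gap that is a vanishing fraction of the length as the formula grows. Our construction has a fixed alphabet and a gap of linear size at the same time.

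Section 2 recalls the DTW framework and states the main theorem. Section 3 derives its consequences for kernels, and Section 4 proves it. Section 5 returns to diagonal dominance and GA kernels. We close with a discussion in Section 6.

## 2. Review of Alignments and Main Result

### 2.1. Alignments and bands

An alignment between $\mathbf x,\mathbf y\in[0,1]^n$ is a path $\pi$ of index pairs from $(1,1)$ to $(n,n)$ with moves $(1,0)$, $(0,1)$ and $(1,1)$. We use the squared Euclidean cost,

$$\mathrm{DTW}(\mathbf x,\mathbf y)\overset{\rm def}{=}\min_\pi\sum_{(i,j)\in\pi}(x_i-y_j)^2 .$$

The same definition applies to series of different lengths. We write $\mathrm{DTW}_T$ when the minimum is restricted to the Sakoe–Chiba band $|i-j|<T$. Thus $\mathrm{DTW}\le \mathrm{DTW}_T$, with equality for $T=n$. We call a p.d. kernel $K$ *normalized* if $K(\mathbf x,\mathbf x)\le 1$ for all $\mathbf x$. Logarithms are in base 2 unless written $\ln$, and $[A]=\{1,\dots,A\}$.

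### 2.2. Two-template tasks

**Theorem 1.** *There are absolute constants $c,\eta,m_0>0$ and a finite set $G\subset[0,1]$ such that the following holds for all integers $m_0\le m\le T\le n$.*

*(a) For some $k\ge m^{c/\log\log m}$ there are series $\mathbf x_a,\mathbf y_{b,s}\in G^n$, indexed by $a,b\in\mathbb F_2^k$ and $s\in\mathbb F_2$, such that*

$$\langle a,b\rangle=s\ \Longrightarrow\ \mathrm{DTW}_T(\mathbf x_a,\mathbf y_{b,s})\le \frac mT\,n,\qquad\qquad \langle a,b\rangle\ne s\ \Longrightarrow\ \mathrm{DTW}(\mathbf x_a,\mathbf y_{b,s})\ge\eta n. \tag{1}$$

*In the first case $\mathbf x_a$ is an exact resampling of $\mathbf y_{b,s}$ along a non-decreasing map of indices.*

*(b) If $G$ is replaced by $[0,1]$ and $\eta n$ by $n/m$, the same holds for some $k\ge m^c$.*

For $b\neq0$, *task $b$* is to predict the label $h_b(a)\overset{\rm def}{=}(-1)^{\langle a,b\rangle}$ from the series $\mathbf x_a$, where $a$ is uniform in $\mathbb F_2^k$. The classes are balanced, their templates are $\mathbf y_{b,0}$ and $\mathbf y_{b,1}$, and all tasks share one input distribution. Table 1 lists four choices of parameters.

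| Part | Band | $m$ | Own template | Other template | $k$ |
|---|---|---|---|---|---|
| (a) | none | $\lfloor\varepsilon n\rfloor$ | $\le\varepsilon n$ | $\ge\eta n$ | $n^{\Omega(1/\log\log n)}$ |
| (a) | $T$ | $\lfloor\varepsilon T\rfloor$ | $\le\varepsilon n$ | $\ge\eta n$ | $T^{\Omega(1/\log\log T)}$ |
| (a) | none | $\lfloor n^\varepsilon\rfloor$ | $\le n^\varepsilon$ | $\ge\eta n$ | $n^{\Omega(\varepsilon/\log\log n)}$ |
| (b) | none | $\lfloor n^\varepsilon\rfloor$ | $\le n^\varepsilon$ | $\ge n^{1-\varepsilon}$ | $n^{\Omega(\varepsilon)}$ |

*Table 1. DTW distances in Theorem 1, for a small fixed $\varepsilon>0$ and large $n$ and $T$.*

These tasks are statistically easy within the DTW framework. In part (a) with $m/T<\eta$, the nearest-template rule makes no error. There are only $|G|^{2n}$ pairs of templates. By a union bound, with probability at least $1-e^{-t}$, every pair that fits $N$ independent examples has error at most $(2n\ln|G|+t)/N$. A linear number of examples is therefore enough.

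## 3. On Some Limits Shared by All Kernels

Parities are classical hard cases for linear methods (Forster, 2002; Ben-David et al., 2002; Warmuth & Vishwanathan, 2005; Kamath et al., 2020). The arguments of this section are standard, and Theorem 1 is what makes them apply to DTW. Training examples are independent draws of $(\mathbf x_a,h_b(a))$.

**Theorem 2.** *Consider the $2^k-1$ tasks given by either part of Theorem 1.*

1. *(Margin.) Let $K$ be a normalized p.d. kernel with reproducing kernel Hilbert space $\mathcal H$. On all but at most $2^{k/2}$ tasks, every predictor $f+\theta$ with $f\in\mathcal H$ and $\theta\in\mathbb R$ has expected hinge loss at least $1-2^{-k/4}\|f\|_{\mathcal H}$. On these tasks no hyperplane separates the classes with a margin larger than $2^{-k/4}$.*
2. *(Dimension.) If a feature map into $\mathbb R^d$ makes the two classes of every task strictly linearly separable, then $d\ge2^{k/2}-1$.*
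3. *(Sample size.) Suppose that a learner outputs a function in a linear space of dimension at most $d$. This space may depend on unlabeled series, but not on the labels or the task. Then the expected squared loss, averaged over tasks, is at least $1-d/(2^k-1)$.*
4. *(Misclassification.) Suppose that a learner predicts the sign of an affine function of its $N\geq1$ training labels, with coefficients that depend only on the training and test series. Then its error rate, averaged over tasks and counting ties as errors, is at least $\frac1{12}-(N+1)^42^{-k}$.*

*Proof.* The functions $h_b$, for $b\in\mathbb F_2^k$, form an orthonormal basis for the uniform measure.

(1) Let $\Phi$ be the feature map of $K$ and let $\mu_b=\mathbb E_a[h_b(a)\Phi(\mathbf x_a)]$. Parseval's identity gives $\sum_b\|\mu_b\|^2=\mathbb E_a K(\mathbf x_a,\mathbf x_a)\le1$. Hence $\|\mu_b\|\le2^{-k/4}$ for all but at most $2^{k/2}$ values of $b$. For such a $b\ne0$,

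$$\mathbb E_a\big[h_b(a)(f(\mathbf x_a)+\theta)\big]=\langle f,\mu_b\rangle\le2^{-k/4}\|f\|_{\mathcal H}.$$

This bounds the margin. It also bounds the hinge loss, because $(1-z)_+\ge1-z$.

(2) Forster (2002) proves that a real matrix with the same strict signs as $H\in\{\pm1\}^{M\times M}$ has rank at least $M/\|H\|_{\rm op}$. The matrix $[h_b(a)]$ has $M=2^k$ and operator norm $2^{k/2}$. The separating hyperplanes, together with a constant function for $b=0$, realize its signs in rank at most $d+1$.

(3) Condition on the space $V$, whose law does not depend on $b$, and let $P_V$ be the orthogonal projection onto it. Every $f\in V$ has squared loss at least $1-\|P_Vh_b\|^2$, and $\sum_b\|P_Vh_b\|^2\le d$.

(4) Let $a_1,\dots,a_N$ index the training series and let $a$ index the test series. With probability at least $1-(N+1)^42^{-k}$, any four or fewer of these vectors are linearly independent. Fix such vectors and draw $b$ uniformly from $\mathbb F_2^k$. The corresponding labels are then 4-wise independent signs. The variable $Z=h_b(a)\big(w_0+\sum_iw_ih_b(a_i)\big)$ thus satisfies $\mathbb EZ=0$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

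$$\tfrac13\,\mathbb EZ^2\le(\mathbb E|Z|)^2=4\,\big(\mathbb E\max(-Z,0)\big)^2\le4\,\mathbb EZ^2\;\mathbb P(Z<0).$$

Therefore $\mathbb P(Z\le0)\ge\frac1{12}$, which also holds if $Z\equiv0$. Discarding $b=0$ loses at most $2^{-k}$, and $(N+1)^4/12+1\le(N+1)^4$. ■

A kernel machine trained on $N$ series outputs a combination of $N$ kernel sections and a constant. If it may select or combine $J$ kernels, item 3 applies with $d=JN+1$, whatever its objective and regularization. Since the zero predictor has loss 1, a constant improvement requires $JN=\Omega(2^k)$.

Positive definiteness plays no role in item 3. It therefore covers the indefinite DTW kernel, its spectral repairs, and any similarity fitted to unlabeled data. Item 4 covers kernel ridge regression and nearest-neighbor votes with fixed hyperparameters.

## 4. Parities as Warped Templates

We prove Theorem 1 in three steps. We first check an inner product with a game in which the prover only needs to choose cyclic shifts. We then turn the game into a pair of words, and the words into time series.

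### 4.1. Shift games

**Definition 1 (Shift game).** *A shift game on inputs $(a,b)$ has $R$ rounds. Round $t$ has a modulus $p_t\ge1$ and a challenge set $C_t$ of size $q_t\ge4$. In round $t$ a prover picks $u_t,v_t\in\mathbb Z_{p_t}$, and then a uniform challenge $\rho_t\in C_t$ is revealed. At the end, two fixed functions produce a letter $\alpha(a,u,\rho)\in[A]$ and a set $\beta(b,v,\rho)\subseteq[A]$. The prover wins if $\alpha\in\beta$.*

*The pair $(a,b)$ is* accepted *if there is a rule that selects $g_t\in\mathbb Z_{p_t}$ from the first $t-1$ rounds, such that the prover wins every play in which $v_t=u_t+g_t$ for all $t$. The pair is* $\zeta$-rejected *if every strategy loses with probability at least $\zeta$.*

Note that $\alpha$ does not see $(b,v)$ and $\beta$ does not see $(a,u)$. Neither side knows the message $g_t=v_t-u_t$.

The next lemma adapts the sum-check protocol (Lund et al., 1992; Aaronson & Wigderson, 2009) to this constraint. It uses the folding identity of Bootle et al. (2016). It also shrinks the field recursively, in the spirit of proof composition (Arora & Safra, 1998), so that $A$ remains constant.

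**Lemma 1.** *Let $D\ge4$ and $A=4^{33}$. There are two shift games on inputs $a,b\in\mathbb F_2^{2^D}$ that accept every pair with $\langle a,b\rangle=0$ and $\zeta$-reject every other pair. Their parameters are:*

*(a) $D\le R\le9D$, $\ p_tq_t\le D^6$ and $\zeta=2^{-30}$;*

*(b) $R=D$, $\ p_tq_t=64$ and $\zeta=2^{-D}$.*

*Proof.* We maintain two vectors, still called $a$ and $b$, over a field of characteristic 2. The first depends only on the first input and the past $u_t,\rho_t$. The second depends only on the second input and the past $v_t,\rho_t$. There are two kinds of rounds.

*Folding over $\mathbb F_q$.* Pad $a,b\in\mathbb F_q^d$ with a zero if $d$ is odd, and split them into halves, $a=(a_0,a_1)$ and $b=(b_0,b_1)$. The modulus is $p=q^2$ and the challenge is $\rho\in\mathbb F_q$. Fix any bijection $g\mapsto(g',g'')$ from $\mathbb Z_p$ to $\mathbb F_q^2$, and put $\psi_\rho(g)=g'+\rho^2g''$. With $e_u$ the $u$-th basis vector of $\mathbb F_q^{p}$, the new vectors are

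$$a^*=(a_0+\rho a_1,\ e_u),\qquad b^*=\big(\rho b_0+b_1,\ (\psi_\rho(v-j))_{j\in\mathbb Z_p}\big).$$

Writing $g=v-u$, we get

$$\langle a^*,b^*\rangle=\big(\langle a_0,b_1\rangle+g'\big)+\rho\,\langle a,b\rangle+\rho^2\big(\langle a_1,b_0\rangle+g''\big). \tag{2}$$

If $\langle a,b\rangle=0$, the shift with $g'=\langle a_0,b_1\rangle$ and $g''=\langle a_1,b_0\rangle$ makes (2) vanish for all $u$ and $\rho$. If $\langle a,b\rangle\ne0$, then for any $u,v$, Equation (2) is a nonzero polynomial in $\rho$ of degree at most 2. Its value is nonzero with probability at least $1-2/q$.

The new dimension is $\lceil d/2\rceil+q^2$, so the excess $d-2q^2$ is halved and rounded up. If $d\le2^i$, then $i$ folds bring the dimension to at most $2q^2+1$.

*Descent from $\mathbb F_{q^2}$ to $\mathbb F_q$.* The modulus is 1 and the challenge is $\rho\in\mathbb F_q$. Fix a basis $1,\xi$ of $\mathbb F_{q^2}$ over $\mathbb F_q$, and define the $\mathbb F_q$-linear map $\Lambda_\rho(z_0+\xi z_1)=z_0+\rho z_1$. Write $a=a_0+\xi a_1$ with $a_0,a_1\in\mathbb F_q^d$, and set

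$$a^*=(a_0,a_1),\qquad b^*=\big(\Lambda_\rho(b),\Lambda_\rho(\xi b)\big),$$

where $\Lambda_\rho$ acts coordinatewise. Then $\langle a^*,b^*\rangle=\Lambda_\rho(\langle a,b\rangle)$. A zero inner product stays zero, and a nonzero one stays nonzero with probability at least $1-1/q$. The dimension doubles.

*The games.* Both games end with vectors in $\mathbb F_4^{33}$, after padding with zeros. We identify this space with $[A]$, let $\alpha$ be the first vector, and let $\beta$ be the set of vectors orthogonal to the second. Pairs with $\langle a,b\rangle=0$ are then accepted.

Game (b) consists of $D$ folds over $\mathbb F_4$, and has the stated parameters.

For game (a), let $q(j)=2^{2^j}$ and let $J\ge1$ be minimal with $q(J)\ge D$, so that $q(J)\le D^2$. Start with $D$ folds over $\mathbb F_{q(J)}$. Then, for $j=J-1,\dots,1$, descend to $\mathbb F_{q(j)}$ and fold $2^{j+2}+3$ times. This number of folds suffices because the dimension after the descent is at most $6q(j)^4\le2^{2^{j+2}+3}$.

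Stage $j$ has at most $2^{j+3}$ rounds. Hence $R\le D+2^{J+3}\le D+16\log D\le9D$, and $p_tq_t\le q(J)^3\le D^6$. Finally, $1-2/q\ge4^{-2/q}$ for $q\ge4$, and

$$\frac{2D}{q(J)}+\sum_{j\ge1}\frac{2^{j+4}}{q(j)}\le2+13.$$

A nonzero inner product thus survives all rounds with probability at least $4^{-15}$. ■

### 4.2. From games to words

Repeating a pattern allows an alignment to shift it cyclically at little cost. Andoni et al. (2010) use such shifts recursively in their query lower bounds for the edit distance. Here the shifts carry the messages of the prover. The difficulty is that an alignment may change its shift along the way, which would amount to choosing a message after seeing the challenge.

A *matching* between two words is a set of pairs of positions that carry equal letters, and that is strictly increasing in both coordinates. The largest size of a matching is written $\mathrm{LCS}$. Products and powers of words denote concatenation.

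Fix a shift game, an order on each $C_t$, and an integer $B\ge2$. The alphabet is

$$\Sigma=C_1\times\dots\times C_R\times\{0,1,\dots,A\}.$$

After $t$ rounds, the first side has a history $h=(a,u_{\le t},\rho_{\le t})$ and the second has a history $h'=(b,v_{\le t},\rho_{\le t})$. We define words $X_t(h)$ and $Y_t(h')$ by backward induction.

The word $X_R(h)$ is the single letter $(\rho,\alpha)$. The word $Y_R(h')$ has length $A$. Its $i$-th letter is $(\rho,i)$ if $i\in\beta$, and $(\rho,0)$ otherwise. For $1\le t\le R$, let

$$U_u=\prod_{\rho\in C_t}X_t(h,u,\rho),\qquad V_v=\prod_{\rho\in C_t}Y_t(h',v,\rho),$$

$$X_{t-1}(h)=(U_0\cdots U_{p_t-1})^{B},\qquad Y_{t-1}(h')=(V_0\cdots V_{p_t-1})^{B+1}. \tag{3}$$

The word $X=X_0(a)$ depends only on $a$, and $Y=Y_0(b)$ depends only on $b$. Their lengths are

$$|X|=\prod_{t=1}^RBp_tq_t,\qquad |Y|=A(1+1/B)^R\,|X|. \tag{4}$$

**Lemma 2.** *If $(a,b)$ is accepted, then $X$ is a subsequence of $Y$. If $(a,b)$ is $\zeta$-rejected, then for every integer $P\ge1$,*

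$$\mathrm{LCS}(X^P,Y^P)\le\Big(1-\tfrac\zeta4(1-1/B)^R\Big)P|X|.$$

*Proof.* Suppose that $(a,b)$ is accepted. We use backward induction over the histories that follow the accepting rule. Represent $g_t$ in $\{0,\dots,p_t-1\}$. In Equation (3), send the $i$-th $U$-block to the $(i+g_t)$-th $V$-block, which exists because of the extra period. Their types satisfy $v=u+g_t$. By induction, each factor of $U_u$ is a subsequence of the corresponding factor of $V_v$. This proves the first claim.

For the second claim, consider histories $h,h'$ with the same challenges. Let $z_t(h,h')$ be the smallest probability of losing from that position. Then $z_R\in\{0,1\}$ and

$$z_{t-1}(h,h')=\min_{u,v}\ \frac1{q_t}\sum_{\rho\in C_t}z_t\big((h,u,\rho),(h',v,\rho)\big). \tag{5}$$

We prove by backward induction that, for every $P$, any matching between $X_t(h)^P$ and $Y_t(h')^P$ leaves unmatched a fraction at least $\frac14z_t(h,h')(1-1/B)^{R-t}$ of the first word. For $t=R$ this holds because no letter can be matched when $z_R=1$.

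Fix a matching between $X_{t-1}(h)^P$ and $Y_{t-1}(h')^P$, and put

$$\delta=\tfrac14z_{t-1}(h,h')(1-1/B)^{R-t}\le\tfrac14 .$$

We measure lengths in units of one $U$-block. Form a bipartite graph on the $PBp_t$ occurrences of $U$-blocks and the $P(B+1)p_t$ occurrences of $V$-blocks, with an edge whenever a matched pair joins two blocks. We claim that in a connected component with $i$ $U$-blocks and $j$ $V$-blocks,

$$\text{the unmatched length of the $U$-blocks is at least }\ \delta(2i-j). \tag{6}$$

This is trivial if $i=0$, or if $i=1$ and $j\ge2$. If $i=1$ and $j=0$, the unmatched length is $1\ge2\delta$.

If $i=j=1$, the component consists of some $U_u$ and some $V_v$. Matched letters have the same coordinate $\rho_t$. The matching therefore splits into matchings between $X_t(h,u,\rho)$ and $Y_t(h',v,\rho)$, one for each $\rho$. The induction hypothesis and Equation (5) give an unmatched length of at least $\delta$.

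If $i\ge2$, then $j\ge1$. List the matched pairs of the component from left to right. Two consecutive pairs share a block on at least one side. Otherwise, by monotonicity, no block would be shared between the earlier and the later pairs, and the component would be disconnected. Within any block the coordinate $\rho_t$ is non-decreasing, and matched letters have the same $\rho_t$. Hence $\rho_t$ is non-decreasing along the whole list.

The index of the $U$-block is also non-decreasing along the list. The pair (index of the $U$-block, $\rho_t$) therefore takes at most $i+q_t-1$ values. Each value designates a factor of length $1/q_t$. The unmatched length is thus at least

$$i-\frac{i+q_t-1}{q_t}\ \ge\ \frac34(i-1)\ \ge\ \frac14(2i-1)\ \ge\ \delta(2i-j).$$

This proves (6).

Summing over components gives an unmatched length of at least

$$\delta\big(2PBp_t-P(B+1)p_t\big)=\delta(1-1/B)\,PBp_t ,$$

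which completes the induction. The lemma follows from $z_0\ge\zeta$. ■

### 4.3. From words to time series

The alphabet $\Sigma$ is large. We reduce it with a random code, a standard device also used by Andoni et al. (2010). Let $G_Q=\{i/(2Q):0\le i\le2Q\}$.

**Lemma 3.** *Let $0<\gamma\le1$, let $Q=\lceil30/\gamma^2\rceil$ and let $\ell\geq2$ be even. Any alphabet $\Sigma$ with $|\Sigma|\le2^{\gamma\ell}$ has a code by words of length $\ell$ over $G_Q\setminus\{0\}$ with the following properties.*

1. *The codewords of distinct letters have $\mathrm{LCS}$ less than $\gamma\ell$.*
2. *Adjacent letters differ in any concatenation of codewords.*
3. *For all words $X,Y$ over $\Sigma$, their encodings $\hat X,\hat Y$ satisfy*

$$\mathrm{LCS}(\hat X,\hat Y)\le\ell\,\mathrm{LCS}(X,Y)+\gamma\ell\,(|X|+|Y|).$$

*Proof.* Draw the codewords independently and uniformly from $[Q]^\ell$. Two of them have a common subsequence of length $i=\lceil\gamma\ell\rceil$ with probability at most

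$$\binom\ell i^2Q^{-i}\le\Big(\frac{e^2}{\gamma^2Q}\Big)^i\le4^{-\gamma\ell}.$$

There are fewer than $4^{\gamma\ell}$ pairs, so some choice satisfies item 1. Add $Q$ to the letters in even positions, and divide all letters by $2Q$. This creates no new equality between letters and gives item 2.

For item 3, fix a matching between $\hat X$ and $\hat Y$. Join two codeword occurrences by an edge when a matched pair connects them. By monotonicity there are at most $|X|+|Y|$ edges. An edge between different codewords carries fewer than $\gamma\ell$ pairs.

Any vertex-disjoint set of edges between equal codewords is a matching between $X$ and $Y$. By König's theorem, the edges between equal codewords are covered by at most $\mathrm{LCS}(X,Y)$ vertices. Each vertex takes part in at most $\ell$ pairs. ■

A *stretching* of a word repeats each of its letters one or more times. The copies of one letter form its *run*. As in Braverman et al. (2019) and Wang (2026), long runs are expensive to leave unmatched and single samples are cheap.

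**Lemma 4.** *Let $\mathbf x$ and $\mathbf y$ be stretchings of words $X$ and $Y$ over $G_Q$.*

1. *Suppose that $X$ embeds as a subsequence of $Y$ with the last letters matched, and that $\mathbf y$ repeats only the last letter of $Y$. Then $\mathrm{DTW}(\mathbf x,\mathbf y)\le|Y|-1$.*
2. *Suppose that adjacent letters of $X$ differ, and that all runs of $\mathbf x$ have length at least $w$. Consider any path of elementary moves that visits every index of $\mathbf x$, with arbitrary endpoints in $\mathbf y$. Its cost is at least*

$$\frac{w}{8Q^2}\big(|X|-\mathrm{LCS}(X,Y)\big).$$

*Proof.* (1) Align each run of $\mathbf x$ with the run of its image, at no cost. Align each unmatched sample of $\mathbf y$ with the first sample of the run of $\mathbf x$ that is matched next, at cost at most 1.

(2) Call a letter of $X$ *served* if its run meets a cell of the path that has zero cost. Choosing one such cell for each served letter gives a non-decreasing map from served letters to equal letters of $Y$. This map takes at most $\mathrm{LCS}(X,Y)$ values.

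Two successive served letters with the same image are equal. They are therefore not adjacent in $X$, and an unserved letter lies between them. If $\nu$ letters are unserved, it follows that $|X|-\nu\le\mathrm{LCS}(X,Y)+\nu$. Each unserved letter accounts for at least $w$ cells, each of cost at least $1/(4Q^2)$. ■

### 4.4. Proof of Theorem 1

Take one of the games of Lemma 1, set $k=2^D-1$, and play it on the inputs $(a,1)$ and $(b,s)$. Their inner product vanishes exactly when $\langle a,b\rangle=s$. Let $X$ and $Y$ be the words of Section 4.2. We will choose numbers $\delta$ and $\lambda$ with

$$0<\delta\le\tfrac\zeta4(1-1/B)^R,\qquad\lambda\ge|Y|/|X|.$$

Apply Lemma 3 with $\gamma=\delta/(4\lambda)$, taking for $\ell$ the least even integer that is at least $\gamma^{-1}\log(2|Y|)$. This is allowed because $|\Sigma|\le2|Y|$. We will choose $D$ so that

$$2(|\hat Y|+1)\le m. \tag{7}$$

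*The series.* Split $[n]$ into $P=\lceil n/T\rceil\le2n/T$ consecutive periods, of lengths $\lfloor n/P\rfloor$ or $\lceil n/P\rceil$. Each period has length at most $T$, and by (7) at least $|\hat Y|+1\ge|\hat X|+1$. Let

$$w=\Big\lfloor\frac n{P(|\hat X|+1)}\Big\rfloor,\qquad\text{so that}\quad w\ge1\quad\text{and}\quad w\ge\frac n{4P|\hat X|}.$$

In each period, $\mathbf x_a$ consists of $\hat X$ with every letter repeated $w$ times, followed by zeros. In each period, $\mathbf y_{b,s}$ consists of $\hat Y$, followed by zeros. Every period ends with at least one zero. The two series are thus stretchings of $(\hat X0)^P$ and $(\hat Y0)^P$.

*The case $\langle a,b\rangle=s$.* By Lemma 2, $\hat X$ is a subsequence of $\hat Y$. Hence $\mathbf x_a$ is a non-decreasing resampling of $\mathbf y_{b,s}$. Apply item 1 of Lemma 4 in each period and concatenate the paths. The result stays in the band $|i-j|<T$ and costs at most $P|\hat Y|\le mn/T$.

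*The case $\langle a,b\rangle\ne s$.* Lemmas 2 and 3 give

$$\mathrm{LCS}(\hat X^P,\hat Y^P)\le\big(1-\delta+\gamma(1+\lambda)\big)P|\hat X|\le(1-\delta/2)P|\hat X|.$$

Inserting the zeros adds $P$ to the length of the first word and at most $P$ to the LCS. Item 2 of Lemma 4 then gives

$$\mathrm{DTW}(\mathbf x_a,\mathbf y_{b,s})\ge\frac w{8Q^2}\cdot\frac\delta2P|\hat X|\ge\frac\delta{64Q^2}\,n. \tag{8}$$

*Parameters for part (a).* Use game (a) with $B=R$. Then $(1-1/B)^R\ge\frac14$ and $(1+1/B)^R\le3$, so we may take $\delta=2^{-34}$ and $\lambda=3A$. It follows that $\gamma$, $Q$, $G=G_Q$ and $\eta=\delta/(64Q^2)$ do not depend on $m,T,n$.

By Equation (4), $|Y|\le A\big((9D+1)D^6\big)^{9D}$. Hence $2(|\hat Y|+1)\le2^{CD\log D}$ for an absolute constant $C\ge1$. For large $m$, the choice $D=\lfloor\log m/(C\log\log m)\rfloor$ satisfies $D\ge4$ and (7). It gives $k\ge m^{c/\log\log m}$.

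*Parameters for part (b).* Use game (b) with $B=2$, $\delta=4^{-D-1}$ and $\lambda=A(3/2)^D$. Now $|Y|=A\cdot192^D$. Both $2(|\hat Y|+1)$ and $64Q^2/\delta$ are at most $2^{C'D}$ for an absolute constant $C'$. For large $m$, the choice $D=\lfloor(\log m)/C'\rfloor$ satisfies $D\ge4$ and (7), and makes the bound (8) at least $n/m$. It gives $k\ge m^c$. ■

## 5. Diagonal Dominance and the Optimality of GA Kernels

Theorem 2 allows an arbitrary hyperplane in feature space. One may ask instead that the values of the kernel themselves distinguish close pairs from distant pairs. For a normalized p.d. kernel on $[0,1]^n$, define the *contrast*

$$\Gamma_{r,r'}(K)\overset{\rm def}{=}\inf_{\mathrm{DTW}(\mathbf x,\mathbf y)\le r}K(\mathbf x,\mathbf y)-\sup_{\mathrm{DTW}(\mathbf x,\mathbf y)\ge r'}K(\mathbf x,\mathbf y).$$

With the squared Euclidean distance in place of DTW, a Gaussian kernel has constant contrast whenever $r\le r'/2$.

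Let $\kappa_\sigma(x,y)=e^{-(x-y)^2/2\sigma^2}$. The GA kernel, with the local kernel recommended by Cuturi (2011), is

$$K_{\rm GA}(\mathbf x,\mathbf y)=\sum_\pi\prod_{(i,j)\in\pi}\kappa(x_i,y_j),\qquad\kappa=\frac{\kappa_\sigma}{2-\kappa_\sigma}.$$

Cuturi et al. (2007, Theorem 1) prove that such a sum is p.d. when $\kappa$ and $\kappa/(1+\kappa)$ are p.d. This holds here, since $\kappa/(1+\kappa)=\kappa_\sigma/2$ and $\kappa=\sum_{i\geq1}(\kappa_\sigma/2)^i$. We write $\tilde K_{\rm GA}$ for this kernel rescaled to have unit diagonal.

**Theorem 3.** *Let $0<\eta\le2^{-21}$ and $0\le r\le\eta n/2$. Every normalized p.d. kernel $K$ on $[0,1]^n$ satisfies*

$$\Gamma_{r,\eta n}(K)\le2^{1-\lfloor r/960\rfloor}.$$

*For $\sigma^2=\eta/28$, the GA kernel satisfies $\Gamma_{r,\eta n}(\tilde K_{\rm GA})\ge e^{-11n}$. In particular, for $r=\varepsilon n$ with fixed $0<\varepsilon\le\eta/2$, the best possible contrast is $e^{-\Theta(n)}$.*

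*Proof.* The upper bound is trivial for $r<960$, because $|K|\le1$. Otherwise, apply Lemma 3 with $\gamma=\frac12$, $Q=120$ and $\ell=2\lfloor r/960\rfloor$. It gives $S=2^{\ell/2}$ codewords $W_1,\dots,W_S$. Let $W_*$ be the list of the 240 nonzero values of $G_Q$, repeated $\ell$ times. Every $W_i$ is a subsequence of $W_*$.

Split $[n]$ into two halves, of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $w=\lfloor n/(2\ell+2)\rfloor\ge n/(8\ell)$. The series $\mathbf p_i$ has in its first half the word $W_i$ with each letter repeated $w$ times, and in its second half the word $W_*$. Each half is completed with zeros. The series $\mathbf p'_i$ is defined in the same way with the roles of the halves exchanged. Applying item 1 of Lemma 4 in each half gives

$$\mathrm{DTW}(\mathbf p_i,\mathbf p'_j)\le480\ell\le r\qquad\text{for all }i,j.$$

Now let $i\ne j$, and consider an alignment between $\mathbf p_i$ and $\mathbf p_j$. Its portion inside the square formed by the two first halves visits all rows or all columns of that square. By item 2 of Lemma 4, this portion costs at least

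$$\frac w{8Q^2}\cdot\frac\ell2\ge\frac n{128\cdot120^2}\ge\eta n.$$

The same argument in the second halves gives $\mathrm{DTW}(\mathbf p'_i,\mathbf p'_j)\ge\eta n$.

Let $\Phi$ be the feature map of $K$, let $\Gamma$ be its contrast, and let $\theta\in[-1,1]$ be the supremum in the definition of $\Gamma$. Then

$$0\le\Big\|\sum_i\Phi(\mathbf p_i)-\sum_j\Phi(\mathbf p'_j)\Big\|^2\le2S+2S(S-1)\theta-2S^2(\theta+\Gamma).$$

Hence $\Gamma\le(1-\theta)/S\le2/S$, which is the upper bound.

For the lower bound, note that $\kappa_\sigma/2\le\kappa\le\kappa_\sigma$ and $\kappa(x,x)=1$. There are at most $9^n$ alignments, each with fewer than $2n$ cells. Therefore $1\le K_{\rm GA}(\mathbf x,\mathbf x)\le9^n$, and

$$36^{-n}e^{-\mathrm{DTW}(\mathbf x,\mathbf y)/2\sigma^2}\le\tilde K_{\rm GA}(\mathbf x,\mathbf y)\le9^ne^{-\mathrm{DTW}(\mathbf x,\mathbf y)/2\sigma^2}.$$

With $1/(2\sigma^2)=14/\eta$, close pairs score at least $e^{-10.6n}$ and distant pairs at most $e^{-11.8n}$. The difference is at least $e^{-11n}$ for all $n\ge1$. ■

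Theorem 3 reconciles the two views of diagonal dominance recalled in the introduction. A large bandwidth does make off-diagonal entries large for series of equal length, as Cuturi (2011) observes. But no bandwidth, and no other normalized p.d. kernel, keeps all pairs within $\varepsilon n$ above all pairs beyond $\eta n$ by more than an exponentially small amount.

## 6. Discussion

The tasks of Theorem 1(a) can be learned from $O(n)$ examples by fitting two templates, whereas a kernel fixed in advance needs superpolynomially many. This is a worst-case argument for methods that optimize templates, such as those based on soft-DTW (Cuturi & Blondel, 2017). We make no claim that this optimization is computationally easy.

Our results are asymptotic, and the constants of Theorem 1 are far too poor to say anything about current benchmarks. The warps are adversarial, and they respect a band but no constraint on slopes. The sample size bounds assume that the templates themselves are not among the training series. The margin and dimension bounds need no such assumption.

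One quantitative gap remains. On the tasks in the first row of Table 1, with $\varepsilon\le\eta/2$, Theorem 3 shows that the difference of the GA similarities to the two templates separates the classes with margin at least $e^{-11n}/2$. The best margin that a single kernel can guarantee on all of these tasks therefore lies between $e^{-O(n)}$ and $\exp(-n^{c/\log\log n})$. We have not determined its exact order.
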